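# Epitome driven 3-D segmentation under weak noise: on when the *exact* optimum can be extracted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary MRF segmentation of a 3-D grid of $n$ voxels, with edge weights in $[0,1]$ and a penalty that ties the foreground histogram to a target with $\beta$ bins. The instance is arbitrary, and its unary costs alone are then perturbed by Gaussian noise with spectrum $\sigma^2|\omega|^{-s}$. The complexity changes at $s=1$. For $1<s<3$ and arbitrarily small $\sigma>0$, the global optimum can be found, with high probability, in time $2^{\mathrm{poly}(\beta/\sigma)}$ times a polynomial. In the same range, polynomial time rounding loses only an additive $\mathrm{poly}(1/\sigma)\,\beta\log^{3/4}n$, for any $\beta$. For $0\le s<1$, which includes white noise, and $\sigma$ below a constant depending on $s$, additive error $n^{2/3-\eta}$ cannot be achieved in polynomial time, even with one bin, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The case $s=1$ is left open.

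## 1 Nearly Integral Solutions

We start from the model of Motwani et al. [1]. The voxels form a box $V\subset\mathbb Z^3$ with $|V|=n\ge2$, partitioned into nonempty bins $V_1,\dots,V_\beta$. Nearest neighbours $i\sim j$ are joined by an edge of weight $c_{ij}\in[0,1]$. A foreground $S\subseteq V$ has cut $\partial S$ and histogram $\mathcal H_b(S)=|S\cap V_b|$. With $w_j=w_{j1}-w_{j0}$ and $\lambda\ge0$, the model is, up to an additive constant,

$$\min_{S\subseteq V}\quad \underbrace{c(\partial S)+w(S)}_{G_w(S)}+\lambda\sum_{b=1}^{\beta}\big(\mathcal H_b(S)-\hat{\mathcal H}_b\big)^2. \tag{1}$$

We also treat the version in which an attainable histogram $h$ must be met exactly:

$$\min_{S\subseteq V}\quad G_w(S)\qquad\text{s.t.}\quad \mathcal H(S)=h. \tag{2}$$

Histogram terms come from cosegmentation [2], where they have been handled by half-integral relaxations [3] or replaced by a submodular reward [4]. Parametric cuts solve (2) for those $h$ that some Lagrange multiplier happens to produce [5]. For (1), the analysis in [1] gives a factor 4 after an offset is added to the energy of every voxel. Its authors suggest that charging the rounding loss to bins could be sharper, but report difficulties in the worst case. We ask which weak perturbations, in the sense of smoothed analysis [6], remove these difficulties.

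An adversary fixes $V$, the weights, the bins and a vector $a\in\mathbb R^V$. The algorithm receives as $w$ the vector $a+g$ rounded to multiples of $1/n$. Here $g$ is a centered Gaussian field with

$$\operatorname{Var}\langle g,u\rangle=\sigma^2\|u\|_{-s}^2\quad(u\in\mathbb R^V),\qquad \|u\|_t^2=\int_{[-\pi,\pi]^3}|\hat u(\omega)|^2\,|\omega|^{t}\,\frac{d\omega}{(2\pi)^3}. \tag{3}$$

The parameters $0\le s<3$ and $0<\sigma\le\frac12$ are known. Each $g_j$ has standard deviation $O_s(\sigma)$. White noise is $s=0$, and the Gaussian free field has a spectrum comparable to $s=2$. Throughout, $C$ denotes constants that depend only on $s$, and logarithms are to base 2.

For $s>1$ we prove a rounding loss proportional to the number of bins (Theorem 1), and then find the exact optimum (Theorem 2). These proofs use only "$\ge$" in (3). For $s<1$ and small constant $\sigma$ we prove hardness (Theorem 3), using only "$\le$". The general smoothed analysis of binary programs [7] does not give such algorithms, since it starts from a pseudo-polynomial one.

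The value $s=1$ is the one suggested by the Imry–Ma heuristic [8, 9]: the noise in a cube of side $\ell$ sums to about $\sigma\ell^{(3+s)/2}$, while its surface costs about $\ell^2$. Rigorous decay of boundary influence is known for the planar Ising model with independent fields [10, 11, 12, 13]. We need it in three dimensions, for adversarial instances, and for all Lagrange multipliers at once.

Put $\gamma=(5-s)/4$. **Until Section 3 we assume $1<s<3$**, so that $(3-s)/2<\gamma<1$. A *cube* is a set $Q=v_Q+\{0,\dots,\ell-1\}^3$, where $\ell=\ell(Q)$ is a power of 4 and $v_Q\in\ell\mathbb Z^3$. For odd $t$, let $tQ$ be the concentric box of side $t\ell$. Fix a smooth $\psi:\mathbb R^3\to[0,1]$ that equals 1 on $[0,1]^3$ and is supported in $(-1,2)^3$. Set $\psi_Q(v)=\psi((v-v_Q)/\ell)$, so that $1_Q\le\psi_Q\le1_{3Q}$.

**Lemma 1.** *For every $L$, the vector $g$ has the law of $g'+\sum_{\ell(Q)\le L}\xi_Q\psi_Q$ on $V$, where $g'$ and all the $\xi_Q$ are independent, and $\xi_Q$ has density at most $\phi\,\ell(Q)^\gamma$ with $\phi=C/\sigma$.*

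*Proof.* Let $f=\sum_{\ell(Q)=\ell}\alpha_Q\psi_Q$. The supports have bounded overlap, and the discrete Laplacian of $\psi_Q$ is $O(\ell^{-2})$. Hence $\|f\|_0^2\le C\ell^3\sum\alpha_Q^2$ and $\|f\|_4^2\le C\ell^{-1}\sum\alpha_Q^2$. Since $|\omega|^s\le\ell^{-s}(1+\ell^4|\omega|^4)$, we get $\|f\|_s^2\le C\ell^{3-s}\sum\alpha_Q^2$.

Take $\alpha_Q=\langle u,\psi_Q\rangle$. Then $\sum\alpha_Q^2=\langle u,f\rangle\le\|u\|_{-s}\|f\|_s$, so $\sum\alpha_Q^2\le C\ell^{3-s}\|u\|_{-s}^2$. As $2\gamma>3-s$, summing over the scales gives

$$\sum_Q\ell(Q)^{-2\gamma}\langle u,\psi_Q\rangle^2\le C\|u\|_{-s}^2 .$$

Let $\xi_Q$ be Gaussian with variance $\sigma^2\ell(Q)^{-2\gamma}/C$. The covariance of $g$ minus that of $\sum\xi_Q\psi_Q$ is positive semidefinite, and we give $g'$ this covariance. □

We condition on $g'$ and absorb it into $a$. We extend the instance to $\mathbb Z^3$, with $a=0$ outside $V$ and weight zero on edges not contained in $V$. The unrounded costs are now

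$$y=a+\sum_{\ell(Q)\le L}\xi_Q\psi_Q, \tag{4}$$

where $L$ is a power of 4 chosen below.

For a finite set $B$, consider the terms of $G_y$ that involve $B$. Call a labeling *optimal in $B$* if it minimizes these terms given its labels outside $B$. Minimizers are closed under union and intersection, by submodularity. Let $\underline S(B,y)\subseteq B$ be the smallest one when the outside is labelled 0, and $\overline S(B,y)\subseteq B$ the largest one when the outside is labelled 1. Put $D(B,y)=\overline S(B,y)\setminus\underline S(B,y)$. The following comparison is standard.

**Lemma 2.** *If $X$ is optimal in $B$ for costs $y'$, and $y^-\le y'\le y^+$ on $B$, then $\underline S(B,y^+)\subseteq X\cap B\subseteq\overline S(B,y^-)$.*

*Proof.* Let $T=\underline S(B,y^+)$. Counting only terms that involve $B$, submodularity and $y'\le y^+$ give

$$G_{y^+}(T\cap X)+G_{y'}(T\cup X)\le G_{y^+}(T)+G_{y'}(X).$$

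Since $G_{y'}(T\cup X)\ge G_{y'}(X)$, the set $T\cap X$ is also a minimizer, so $T\subseteq X$. The other inclusion is symmetric. □

The next proof adapts the surface tension estimate of Aizenman and Peled [11].

**Lemma 3.** *There is $\ell_0\le\sigma^{-C}$ such that, for every $a$, every $L\ge\ell_0$ and every cube $Q$ of side $L$,*

$$\mathbb E\,|D(7Q,y)\cap Q|\le\ell_0^4/L .$$

*Proof.* Let $\pi(\ell)\le1$ be the supremum of $\ell^{-3}\,\mathbb E|D(7Q,y)\cap Q|$ over cubes of side $\ell$. Fix $Q$ of side $4\le\ell\le L$, and let $y_t$ be (4) with $\xi_Q$ set to $t$. Let $e^z(t)$ be the minimum energy in $7Q$ for costs $y_t$ and outside label $z$. The function $\Phi=e^1-e^0$ is piecewise linear, and away from its breakpoints

$$\Phi'(t)=\psi_Q\big(\overline S(7Q,y_t)\big)-\psi_Q\big(\underline S(7Q,y_t)\big)\ge|D(7Q,y_t)\cap Q| . \tag{5}$$

For $t_1<t_2$, let $X$ attain $e^0(t_2)$ and let $Y$ attain $e^1(t_1)$. Let $R$ be $5Q$ with its $j$ outermost layers of voxels removed, where $1\le j\le\ell/4$. Exchange the labels of $X$ and $Y$ outside $R$. This gives candidates for $e^1(t_2)$ and $e^0(t_1)$. As $\psi_Q$ vanishes outside $R$, the total energy changes only on edges that leave $R$ and whose outer end lies in $X\triangle Y$. So $\Phi(t_2)-\Phi(t_1)$ is at most twice the number of voxels of $X\triangle Y$ in layer $j$.

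These $\ell/4$ layers are tiled by cubes $P$ of side $\ell/4$, each satisfying $7P\subseteq7Q\setminus3Q$. Both $X$ and $Y$ are optimal in $7P$ for $y$, so Lemma 2 gives $(X\triangle Y)\cap P\subseteq D(7P,y)$. Averaging over $j$ and using (5),

$$\int_{-\infty}^{\infty}|D(7Q,y_t)\cap Q|\,dt\le\frac8\ell\sum_P|D(7P,y)\cap P| .$$

The cubes $P$ have total volume at most $125\ell^3$, and $\xi_Q$ has density at most $\phi\ell^\gamma$. Taking expectations gives

$$\pi(\ell)\le1000\,\phi\,\ell^{\gamma-1}\,\pi(\ell/4). \tag{6}$$

Let $\ell_0$ be the first power of 4 with $1000\phi\ell_0^{\gamma-1}\le4^{-4}$. Iterating (6) yields $\pi(L)\le(\ell_0/L)^4$. □

For $\mu\in\mathbb R^\beta$, let $w+\mu$ denote the costs with $\mu_b$ added on $V_b$. Given $\varepsilon>0$, let $A^-_\mu$ be the smallest minimizer of $G_{w+\mu+\varepsilon}$ on $V$, and $A^+_\mu\supseteq A^-_\mu$ the largest minimizer of $G_{w+\mu-\varepsilon}$. We call $U_\mu=A^+_\mu\setminus A^-_\mu$ the *undecided* set. It is computed by two minimum cuts.

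**Lemma 4.** *There are integers $1/\varepsilon\le K\le\sigma^{-C}$ such that the following holds with probability at least $1-1/n$. For every $\mu\in\mathbb R^\beta$ and every $Y\subseteq V$ with at most $\beta$ connected components,*

$$|Y|\le K\big(|Y\setminus U_\mu|+\beta\log n\big). \tag{7}$$

*Proof.* **Step 1: one block.** Call cubes of side $L$ *blocks*. A block $Q$ is *bad* for $y$ if it meets $\overline S(7Q,y-3\varepsilon)\setminus\underline S(7Q,y+3\varepsilon)$. This event depends only on the $\xi_P$ with $P\subseteq9Q$.

Lowering the coefficients of the 343 blocks in $7Q$ by $3\varepsilon$ lowers $y$ by at least $3\varepsilon$ on $7Q$. Do this one coefficient at a time. Membership of a given voxel in $\overline S$ is monotone in that coefficient. So it changes only if the coefficient lies in an interval of length $3\varepsilon$ determined by the others. The same applies to $\underline S$ when the coefficients are raised. With Lemma 3,

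$$\Pr[Q\text{ is bad}]\le\ell_0^4/L+2L^3\cdot343\cdot3\varepsilon\phi L^\gamma .$$

Define $p_0$ by $144\,p_0^{1/2916}=e^{-1}$. Choose $L$ and then $1/\varepsilon\ge4$, both at most $\sigma^{-C}$, so that this probability is at most $p_0$ for every $a$. If $n<1/\varepsilon$, then (7) is trivial. So assume $n\ge1/\varepsilon$, which gives $|w-y|\le\varepsilon$ on $V$.

**Step 2: finitely many multipliers.** Given $\mu$, choose an *anchor* $v_b\in V_b$ minimizing $|y_v+\mu_b|$. If the minimum exceeds 8, move $\mu_b$ towards $-y_{v_b}$ until it equals 8. This does not change $U_\mu$, since a cost of absolute value above 6 forces the label of its voxel.

Now $\mu_b$ is within $\varepsilon$ of $\nu_b=-y_{v_b}+j_b\varepsilon$ for an integer $|j_b|\le8/\varepsilon$. By Lemma 2, every block that meets $U_\mu$ is bad for $y+\nu$. There are at most $(17n/\varepsilon)^\beta$ choices of the pairs $(v_b,j_b)$.

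**Step 3: many blocks.** Fix these pairs, and condition on all $\xi_P$ for which $3P$ contains an anchor. This fixes $\nu$. At most $11^3\beta$ blocks depend on a conditioned coefficient. Each other block is bad for $y+\nu$ with probability at most $p_0$. These events are independent for blocks whose indices agree modulo 9 in every coordinate.

Take a family of $m\ge4\cdot11^3\beta$ blocks. If at least half of them are bad, then some subfamily of at least $m/(4\cdot9^3)$ independent blocks is entirely bad. This has probability at most $2^mp_0^{m/2916}$.

There are at most $72^mn^\beta$ families of $m$ blocks meeting $V$ that have at most $\beta$ components. Indeed, it suffices to specify the sizes of the components, a root in each, and a walk around a spanning tree of each. For a suitable $m_0=C\beta\log n$, the probability that some such family with $m\ge m_0$ is at least half bad for some choice of the pairs is therefore at most

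$$\sum_{m\ge m_0}(17n^2/\varepsilon)^\beta e^{-m}\le1/n .$$

Outside this event, suppose $Y$ meets $m$ blocks. Either $m<m_0$, or at least $m/2$ of these blocks miss $U_\mu$, in which case $m\le2|Y\setminus U_\mu|$. Since $|Y|\le L^3m$, inequality (7) follows. □

The event of Lemma 4 does not involve $\lambda$, $\hat{\mathcal H}$ or $h$. These may therefore be chosen after the noise.

We next reduce (1) to the form (2). Write $p_b(t)=\lambda(t-\hat{\mathcal H}_b)^2$ and $n_b=|V_b|$. Add $n_b$ isolated *slack items* to bin $b$, the $j$-th of cost $p_b(n_b-j)-p_b(n_b-j+1)$, and require $h_b=n_b$. These costs are nondecreasing in $j$, so the cheapest choice of slack items reproduces the penalty up to a constant. The definitions of $A^\pm_\mu$ and $U_\mu$ extend to the slack items and are unchanged on $V$. From now on we work with (2) and its linear programming relaxation

$$\mathrm{LP}=\min\ \sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_jw_jx_j\qquad\text{s.t.}\quad\mathcal H(\mathbf x)=h,\quad0\le\mathbf x\le1. \tag{8}$$

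Let $\mu$ be an optimal vector of multipliers for $\mathcal H(\mathbf x)=h$, and drop the subscript $\mu$. The objective in (8) is the average of $G_w$ over the level sets $\{j:x_j>t\}$, $0\le t<1$. By duality, $\mathrm{LP}=\min G_{w+\mu}-\langle\mu,h\rangle$, and each such level set of an optimal $\mathbf x$ minimizes $G_{w+\mu}$.

**Lemma 5.** *Let $W(S)=(A^-\setminus S)\cup(S\setminus A^+)$. Every $S$ satisfies $G_{w+\mu}(S)-\min G_{w+\mu}\ge\varepsilon|W(S)|$.*

*Proof.* By submodularity, passing from $S$ to $S\cup A^-$ does not increase $G_{w+\mu+\varepsilon}$. So it lowers $G_{w+\mu}$ by at least $\varepsilon|A^-\setminus S|$. Intersecting the result with $A^+$ does not increase $G_{w+\mu-\varepsilon}$. So it lowers $G_{w+\mu}$ by at least a further $\varepsilon|S\setminus A^+|$. □

Lemmas 4 and 5 let us charge the rounding loss to the bins.

**Theorem 1.** *Let the unary costs be perturbed as in (3) with $1<s<3$. With probability at least $1-1/n$, the following holds for Problems (1) and (2), for all $\lambda$, $\hat{\mathcal H}$ and $h$. Relaxation (8) has an optimal solution with at most $\sigma^{-C}\beta\log n$ fractional variables. In polynomial time one can find it and round it to a feasible $S_1$ with*

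$$G_w(S_1)\le\mathrm{LP}+\sigma^{-C}\beta\log^{3/4}n .$$

*Proof.* Take an optimal $\mathbf x$. A *plateau* is a connected component of a set $\{j:x_j=t\}$ with $0<t<1$. If there are more than $\beta$ plateaus, some nonzero change of their values preserves $\mathcal H(\mathbf x)$. In this direction the objective is linear, hence constant, until two plateaus merge or one reaches 0 or 1. Repeating this leaves at most $\beta$ plateaus.

Let $F$ be their union. Lemma 5, applied to the level sets, shows that $F\subseteq U$. So (7) gives $|F|\le K\beta\log n+\beta$, where the last term counts slack items.

Put $\ell=\lceil(K\log n)^{1/4}\rceil$. Some translate of the tiling by boxes of side $\ell$ separates at most $3|F|/\ell$ of the edges inside $F$. Delete these edges, fix the variables outside $F$, and solve the relaxation again. Its value is at most LP. As before, we may assume at most $\beta$ plateaus, and now each has at most $\ell^3$ elements.

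In each bin the remaining fractional values sum to an integer. Move this mass onto the fractional items of that bin with the smallest $w_j$. The histogram is preserved and the unary cost does not increase. After restoring the deleted edges, the total loss is at most $6\beta\ell^3+3|F|/\ell\le C\beta(K\log n)^{3/4}$. □

## 2 Obtaining Exact Solutions

To close the remaining gap we search near the relaxation, as is done for random knapsack problems [14]. The obstacle here is that the variables interact through the edges, and we do not know where the optimum disagrees with $A^-$ and $A^+$.

Keep $\mathbf x$, $F$ and $S_1$ from Theorem 1. The set $S_0=\{j:x_j=1\}$ minimizes $G_{w+\mu}$. Let $S^*$ be an optimum of (2) with $|S^*\triangle S_0|$ as small as possible. Define

$$k=\big\lfloor(G_w(S_1)-\mathrm{LP})/\varepsilon\big\rfloor,\qquad M=\lfloor K(k+\beta\log n)\rfloor+\beta+1 .$$

Since $G_{w+\mu}(S^*)-\min G_{w+\mu}=G_w(S^*)-\mathrm{LP}$, Lemma 5 gives

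$$|W(S^*)|\le k,\qquad S^*\triangle S_0\subseteq U\cup W(S^*). \tag{9}$$

Guessing $W(S^*)$ would take about $n^k$ trials, so we guess it only modulo $M$. A *pattern* is a set $R\subseteq(\mathbb Z/M\mathbb Z)^3$ with $|R|\le k$. Let

$$\Omega_R=U\cup\{v\in V:\ v\bmod M\in R\}.$$

By (9), some $\Omega_R$ contains $S^*\triangle S_0$.

**Lemma 6.** *On the event of Lemma 4, $|F|\le M$, and every component of every $\Omega_R$ has fewer than $M$ elements.*

*Proof.* The bound on $F$ was shown above. A component with at least $M$ elements contains a connected set $Y$ of exactly $M$ voxels. These are distinct modulo $M$, so $|Y\setminus U|\le k$. This contradicts (7). □

The next argument follows Eisenbrand and Weismantel [15]. It uses the Steinitz lemma [16]: vectors in $\mathbb R^\beta$ of norm at most $M$ that sum to zero can be ordered so that all partial sums have norm at most $\beta M$. This holds for any norm.

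**Lemma 7.** *If the conclusion of Lemma 6 holds, then $|S^*\triangle S_0|\le\rho:=M(2\beta M+1)^\beta$.*

*Proof.* Let $Y_1,\dots,Y_q$ be the components of $S^*\triangle S_0$, and put $z_i=\mathcal H(S_0\triangle Y_i)-\mathcal H(S_0)$. The changes in $G_{w+\mu}$ caused by flipping the $Y_i$ in $S_0$ are nonnegative and additive. If a nonempty subfamily of the $z_i$ summed to zero, undoing those flips in $S^*$ would give an optimum closer to $S_0$. So there is no such subfamily.

Append $z_0=\mathcal H(S_0)-h$. The $q+1$ vectors sum to zero and have maximum norm at most $M$. Order them by the Steinitz lemma. If two of the $q+1$ partial sums were equal, the vectors would split into two nonempty zero-sum families, one of which avoids $z_0$. Hence $q+1\le(2\beta M+1)^\beta$. Finally, $|Y_i|<M$ for every $i$. □

Together, Lemmas 4–7 give the exact algorithm.

**Theorem 2.** *Let the unary costs be perturbed as in (3) with $1<s<3$. There is a deterministic algorithm that always returns a global optimum of Problem (1) or (2). With probability at least $1-1/n$, for all $\lambda$, $\hat{\mathcal H}$ and $h$, its running time is at most*

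$$2^{(\beta/\sigma)^C}\cdot I^{O(1)},$$

*where $I$ is the input length and the exponent of $I$ is an absolute constant.*

*Proof.* The algorithm checks the conclusion of Lemma 6, and uses exhaustive search if it fails. Otherwise it treats each of the at most $(M^3+1)^k$ patterns by dynamic programming.

A *table* for a set $X$ records, for each $z\in\{-\rho,\dots,\rho\}^\beta$, the cheapest way found to flip a subset of $X$ in $S_0$ with histogram change $z$. Costs add over sets with no edge between them, so two such tables can be merged in $(2\rho+1)^{2\beta}$ steps.

To build the table of one component of $\Omega_R$, put $\ell=\lceil M^{1/4}\rceil$. For some offset, at most $3M/\ell$ of its voxels have a coordinate congruent to the offset modulo $\ell$. Enumerate the labels of these voxels. The rest splits into pieces of at most $\ell^3$ voxels, which are enumerated separately and merged.

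Now merge the tables of all components, read the entry $h-\mathcal H(S_0)$, and return the best result over all patterns. Every result is feasible. For a pattern with $S^*\triangle S_0\subseteq\Omega_R$, Lemma 7 shows that all partial histogram changes of $S^*$ stay within the tables. So the output is optimal.

Apart from a polynomial factor, the logarithm of the running time is

$$O\big(k\log M+M^{3/4}+\beta^2\log(\beta M)\big).$$

By Theorem 1, $k\le(\beta/\sigma)^C\log^{3/4}n$ and $M\le(\beta/\sigma)^C\log n$. The displayed quantity is thus at most $A\log^{4/5}n\le A^5+\log n$, for some $A=(\beta/\sigma)^{C}$. □

Solving (2) for all of the at most $(n+1)^\beta$ histograms also minimizes $G_w(S)+\Psi(\mathcal H(S))$ for any efficiently computable $\Psi$, convex or not. Under the same noise, this takes polynomial time for fixed $\beta$ and $\sigma$.

## 3 Tightness of the Noise Threshold

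We now show that the exponent 1 cannot be lowered. **Assume $0\le s<1$**, so that $\gamma=1+\delta$ with $\delta=(1-s)/4$. We reduce from Minimum Bisection, which is NP-hard [17]. Each vertex will be represented by a region with two stable phases. Phase gadgets are used in a similar way in [18], for sampling at fixed magnetization. Our gadgets must survive noise of constant amplitude, which overturns a positive fraction of their voxels.

**Construction.** Let $\mathcal G$ be a graph on $\{1,\dots,N\}$, with $N$ even. Let $d$ be a power of 4 that is a sufficiently large polynomial in $N$. All $o(1)$ terms refer to $N\to\infty$.

The box $V$ consists of $N\times N\times2$ *cells* of side $d$, so $n=2N^2d^3$. The *body* $T_i$ is the union over $j$ of the cells $(i,j,1)$ and $(j,i,2)$. The bodies partition $V$. Edges within a body have weight 1. For each edge $ij$ of $\mathcal G$ with $i<j$, the $d^2$ *links* between the cells $(i,j,1)\subset T_i$ and $(i,j,2)\subset T_j$ have weight $\theta$. All other weights are zero. There is one bin, with target $n/2$. We set

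$$r=\lceil N^{4/\delta}\rceil,\qquad R=r^2,\qquad\theta=(NR)^{-3},\qquad\lambda=\theta d^{-4}.$$

In this section *cubes* are the dyadic subcubes of the cells, of sides $1,2,4,\dots,d$. The unary costs, before rounding, are

$$w=\sigma_1\sum_P\ell(P)^{-\gamma}\,\xi_P1_P . \tag{10}$$

The $\xi_P$ are independent standard Gaussians, and $\sigma_1>0$ is a small constant depending only on $s$.

**Lemma 8.** *There is $\sigma_0(s)>0$ such that, for $\sigma\le\sigma_0$, the vector (10) has the law of $a+g$, with $g$ as in (3) and $a$ independent of $g$.*

*Proof.* Let $u_\ell$ be $u$ averaged over the cubes of side $\ell$. The function $f=u_\ell-u_{2\ell}$ sums to zero on each cube of side $2\ell$. The Laplacian of such a cube has spectral gap of order $\ell^{-2}$, so $f$ is the divergence of a flow of Euclidean norm at most $C\ell\|f\|_0$. Thus $\|f\|_{-2}\le C\ell\|f\|_0$. From $|\omega|^{-s}\le\ell^s(1+\ell^{-2}|\omega|^{-2})$ we get $\|f\|_{-s}\le C\ell^{s/2}\|u_\ell\|_0$.

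For $u_d$, split the integral in (3) at $|\omega|=n^{-1/3}$, and use $|\hat u_d|^2\le n\|u_d\|_0^2$ near the origin. This gives $\|u_d\|_{-s}^2\le Cn^{s/3}\|u_d\|_0^2$.

Since $3-2\gamma>s$, we have $n^{s/3}\le d^{3-2\gamma}$ for large $d$. Applying the triangle and Cauchy–Schwarz inequalities to $u=u_d+\sum_{\ell<d}(u_\ell-u_{2\ell})$ gives

$$\|u\|_{-s}^2\le C\sum_{\ell\le d}\ell^{3-2\gamma}\|u_\ell\|_0^2=C\sigma_1^{-2}\operatorname{Var}\langle w,u\rangle .$$

For small $\sigma$ the covariance of $w$ therefore dominates that of $g$. We give $a$ the difference. □

With spins $\varsigma_v=2\cdot1_S(v)-1$, the objective (1) equals $E_0+\Pi$ up to a term independent of $S$, where

$$E_0(S)=\sum_i\Big(|\partial_{T_i}S|+\tfrac12\sum_{v\in T_i}w_v\varsigma_v\Big),\qquad\Pi(S)=\theta\cdot\#\{\text{cut links}\}+\lambda\big(|S|-\tfrac n2\big)^2 .$$

Here $\partial_TS$ is the set of cut edges with both ends in $T$.

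**Contours and phases.** Call two edges of a body $T$ adjacent if they lie on a common unit square of $T$. The components of $\partial_TS$ under this relation are its *contours*.

A body is built from three boxes, namely two rods and the pair of cells joining them, glued successively along connected sets. So its cycle space is generated by unit squares. A contour meets every unit square in an even number of edges, and is therefore itself a cut $\partial_TA$ (compare [19]). Its *inside* $A$ is the smaller side, with ties broken by a fixed rule.

Replacing $S$ by $S\triangle A$ erases this contour and leaves the others unchanged. Erasing all contours leaves a constant label on $T$, which we call the *phase* of $T$. Let $Z(S)$ be the set of $i$ for which $T_i$ has phase 1. It is computable in polynomial time, and erasing a contour does not change it. A *defect* is a voxel whose label differs from the phase of its body. Every defect lies inside some contour.

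For a cube $P$, put $\min_P(A)=\min(|P\cap A|,|P\setminus A|)$. The edge-isoperimetric inequality for grids [20] gives $|\partial_PA|\ge\min_P(A)^{2/3}$, and hence $\min_P(A)\le\ell(P)|\partial_PA|$. We claim that the inside of a contour with $p$ edges satisfies

$$|A|\le p^2,\qquad|A|\le10Ndp,\qquad\#\{\text{links meeting }A\}\le10Np. \tag{11}$$

*Case 1: $p\ge d^2/10$.* The claim follows because $|A|\le Nd^3$ and a body meets at most $Nd^2$ links.

*Case 2: $p<d^2/10$.* Consider the minority side of $A$ in a cell $P$. It has at most $2|\partial_PA|$ voxels on any face, because the perpendicular line through such a voxel either contains a cut edge or lies wholly in the minority. If two adjacent cells of $T$ had different majorities, at least $d^2-2p>p$ edges between them would be cut. So $A$ is the minority in every cell, and (11) follows by summing over the cells.

For each $Z$, let $S_Z$ minimize $E_0+\Pi$ and let $\tilde S_Z$ minimize $E_0$, both subject to $Z(S)=Z$. They are almost surely unique.

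The next proof uses the idea of Ding and Zhuang [21] of flipping the noise together with the labels, and coarse-grains as in [22]. Since our noise is correlated, each coefficient is flipped by a majority vote. We use Gaussian concentration: a 1-Lipschitz function of independent standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

**Lemma 9.** *Let $\sigma_1$ be small enough. Fix $Z$, a voxel $v$ and $p\ge1$, and put $\Lambda=p^{\delta/2}/\sigma_1$. The probability that $S_Z$ has a contour with $p$ edges whose inside contains $v$ is at most $Ce^{-\Lambda}$. The same holds for $\tilde S_Z$.*

*Proof.* Let $f(\xi)$ be the constrained minimum in question. Below, $A$ ranges over the insides of all possible contours with $p$ edges and $v\in A$. Put $\chi_P=1$ if $|P\cap A|>|P|/2$, and $\chi_P=0$ otherwise. Let $\tau_A$ negate those $\xi_P$ with $\chi_P=1$.

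Suppose the minimizer has the contour $\partial_TA$. Erase it and apply $\tau_A$. The cut inside the body drops by $p$. By (11), $\Pi$ changes by at most $10N\theta p+\lambda n|A|\le p/4$. In the noise term of a cube $P$, only the contributions of its minority voxels change. Hence

$$\tfrac34p\le\big(f(\xi)-f(\tau_A\xi)\big)+\sigma_1\sum_P\ell(P)^{-\gamma}|\xi_P|\min\nolimits_P(A). \tag{12}$$

We show that, outside an event of probability $Ce^{-\Lambda}$, the right side is at most $C\sqrt{\sigma_1}\,p$ for all $A$. For small $\sigma_1$ this contradicts (12).

**Step 1: counting.** Put $m_\ell=\lceil16p/\ell^2\rceil$. The number of sets of at most $m_\ell$ edges that lie on a common admissible contour is at most

$$\exp(Cm_\ell\log2\ell). \tag{13}$$

To see this, list the edges in the order of a walk around a spanning tree of the contour. By (11), the first is within distance $Cp^2$ of $v$. The successive displacements of their midpoints are half-integer vectors of total $\ell_1$-length at most $2p$. This leaves at most $Cp^6\,8^{m_\ell}\binom{4p+3m_\ell}{3m_\ell}$ possibilities. Since $p\le m_\ell\ell^2$, we obtain (13).

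**Step 2: the sum in (12).** Fix a side $\ell$. Only cubes containing an edge of the contour contribute. Their weights $\min_P(A)$ sum to at most $\ell p$, and each is at most $\min(\ell^3,\ell p)\le C\ell p/m_\ell$. So $\sum_P|\xi_P|\min_P(A)$ is at most $C\ell p/m_\ell$ times the largest sum of at most $m_\ell$ values $|\xi_P|$ over such cubes.

For a fixed set of cubes, that sum has mean at most $m_\ell$ and is $\sqrt{m_\ell}$-Lipschitz. Take a union bound using (13). Outside probability $Ce^{-\Lambda}/\ell$, the contribution of side $\ell$ to (12) is at most

$$C\sigma_1\,p\,\ell^{-\delta}\Big(\sqrt{\log2\ell}+\sqrt{\Lambda/m_\ell}\Big). \tag{14}$$

**Step 3: the difference in (12).** Let $\tau^\ell$ act as $\tau_A$ on cubes of side at least $\ell$, and let each smaller cube take the sign change of its ancestor of side $\ell$. Thus $\tau^1=\tau_A$.

For $\ell<d$, the maps $\tau^\ell$ and $\tau^{2\ell}$ differ exactly within the *mismatched* cubes of side $\ell$, those whose $\chi$ differs from their parent's. Such a parent has a minority of at least $\ell^3/2$ voxels, so it contains at least $\ell^2/2$ edges of the contour. There are therefore at most $m_\ell$ mismatched cubes, and none unless $\ell^2\le2p$.

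Fix a possible pair $\tau^\ell,\tau^{2\ell}$ with $\ell^2\le2p$, and condition on the coefficients on which the two maps agree. By symmetry of the Gaussian, $f(\tau^\ell\xi)$ and $f(\tau^{2\ell}\xi)$ have the same conditional mean. Since $|\partial f/\partial\xi_P|\le\sigma_1\ell(P)^{3-\gamma}$ and $\gamma<3/2$, both are Lipschitz in the remaining coefficients with constant $C\sigma_1\sqrt{m_\ell}\,\ell^{2-\delta}$.

The pair is determined by $\tau^d$ and the mismatched cubes of sides at least $\ell$. A mismatched cube is specified by a contour edge in its parent and one of eight positions. If $p<d^2/10$, then $\tau^d$ is the identity, by Case 2 above. Otherwise $2N\le p^{\delta/2}$ by the choice of $d$, and $\tau^d$ has at most $4^N\le e^\Lambda$ values.

Multiplying (13) over the sides from $\ell$ up to $\sqrt{2p}$ leaves at most $\exp(Cm_\ell\log2\ell+\Lambda)$ pairs. Also $m_\ell\le Cp/\ell^2$ in this range. So (14) bounds $|f(\tau^\ell\xi)-f(\tau^{2\ell}\xi)|$ for all $A$, outside probability $Ce^{-\Lambda}/\ell$.

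If $p\ge d^2/10$, the same reasoning applies to $\tau^d$ and the identity. Outside probability $Ce^{-\Lambda}$, it gives

$$|f(\tau^d\xi)-f(\xi)|\le C\sigma_1\sqrt N\,d^{2-\delta}\sqrt\Lambda\le C\sqrt{\sigma_1}\,p .$$

**Step 4: summing.** Over dyadic $\ell$ we have $\sum\ell^{-\delta}\sqrt{\log2\ell}\le C$ and $\sum\ell^{-\delta}m_\ell^{-1/2}\le Cp^{-\delta/2}$. So the bounds (14) sum to at most $C\sqrt{\sigma_1}\,p$. The failure probabilities sum to at most $Ce^{-\Lambda}$. □

Fix $\sigma_1$ so small that the bounds of Lemma 9 sum over $p$ to at most $1/8$. A given voxel is then a defect of $\tilde S_Z$ with probability at most $1/8$.

Since $r^{\delta/2}\ge N^2$, we may also take a union bound over $Z$, $v$ and $p\ge r$. With probability $1-o(1)$, all contours of all the $S_Z$ and $\tilde S_Z$ have fewer than $r$ edges. Let $\hat w$ be the part of (10) that comes from cubes of side at most $\sqrt d$. With probability $1-o(1)$ we have $|w-\hat w|\le\theta$ everywhere. Let $\mathcal E$ be the intersection of these two events.

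On $\mathcal E$ the defects can be predicted locally. For $v$ in a body $T$, let $B_v$ be the voxels of $T$ within $\ell_\infty$-distance $R$ of $v$. For a phase $z$, define

$$J_z(X)=|\partial_TX|+(1-2z)\hat w(X),\qquad\Delta_v^z=\min_{X\subseteq B_v,\ v\in X}J_z(X)-\min_{X\subseteq B_v,\ v\notin X}J_z(X).$$

Call $v$ *fragile* if $|\Delta_v^z|\le81N^{-3}$ for some $z$.

**Lemma 10.** *On $\mathcal E$, let $S$ be any of the $S_Z$ or $\tilde S_Z$. A voxel $v$ that is not fragile, in a body of phase $z$, is a defect of $S$ exactly when $\Delta_v^z<0$.*

*Proof.* First, relabeling voxels of $B_v$ preserves the phase. Every contour that appears or disappears lies within distance $R+r+2$ of $v$. By (11), their insides cover at most $CR^6$ voxels. Some voxel of $T$ avoids these insides and $B_v$. It keeps both its label and the contours that enclose it, and these determine the phase.

Let $X$ be the set of defects in $T$. A relabeling within $B_v$ changes the objective by the change in $J_z(X)$, up to an error of $(2\theta+\lambda n)|B_v|\le81N^{-3}$. So no such relabeling lowers $J_z$ by more than $81N^{-3}$. Let $X_0$ minimize $J_z$ over the subsets of $B_v$.

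*Case 1: $\Delta_v^z<0$ but $v\notin X$.* Submodularity gives

$$J_z(X\cup X_0)-J_z(X)\le J_z(X_0)-J_z(X\cap X_0)\le\Delta_v^z,$$

a contradiction.

*Case 2: $\Delta_v^z>0$ but $v\in X$.* The component $Y$ of $X$ containing $v$ crosses no contour, so it lies inside one. Hence $|Y|\le r^2=R$ and $Y\subseteq B_v$. Submodularity gives

$$J_z(Y\cap X_0)-J_z(Y)\le J_z(X_0)-J_z(Y\cup X_0)\le-\Delta_v^z .$$

Replacing $Y$ by $Y\cap X_0$ again gives a contradiction. □

**Lemma 11.** *With probability $1-o(1)$, every $S$ whose objective is within $\theta d^2/8$ of the optimum has a minimum bisection of $\mathcal G$ as its set $Z(S)$.*

*Proof.* The variable $\Delta_v^z$ equals $\pm\sigma_1\xi_{\{v\}}$ plus a term independent of $\xi_{\{v\}}$. So $v$ is fragile with probability at most $CN^{-3}$. By Markov's inequality, with probability $1-o(1)$ there are $o(d^3)$ fragile voxels and $o(d^2)$ links with a fragile end.

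Put $q_v=\Pr[\Delta_v^z<0]$. By the symmetry $\xi\mapsto-\xi$, it does not depend on $z$. By Lemma 10, $q_v\le1/8+o(1)\le1/4$.

Apart from a fraction $O(R/d)$ of the voxels, $q_v$ depends only on the position of $v$ in its cell. Apart from a fraction $O(R/d)$ of the links, the two ends of a link have the same value $q$, by reflection, and this value depends only on the position of the link in its face. Different bodies have independent noise. So a link between phases $z$ and $z'$ is predicted to be cut with probability

$$2q(1-q)+(1-2q)^2\,1[z\ne z'] .$$

Predictions at distance more than $C\sqrt d$ are independent. The predicted number of defects in a body thus has variance $O(Nd^{9/2})$, and the predicted number of cut links in a face has variance $O(d^3)$. By Chebyshev's inequality, these numbers are within $o(d^3/N)$ and $o(d^2/N^2)$ of their means. This holds with probability $1-o(1)$ for all bodies, faces and phases together.

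Hence there are $\kappa\in[\frac14,1]$, $\kappa'\in[\frac12,1]$ and a number $\Pi_0$ such that, uniformly in $Z$ and for $S\in\{S_Z,\tilde S_Z\}$,

$$\Pi(S)=\Pi_0+\theta d^2\Big(\kappa\,\mathrm{cut}_{\mathcal G}(Z)+\big(\kappa'N(2|Z|-N)+o(1)\big)^2+o(1)\Big). \tag{15}$$

Next, let $e_i^z$ be the minimum of the $i$-th term of $E_0$ in phase $z$. The variables $e_i^0$ and $e_i^1$ have the same law, and both are $C\sqrt N\,d^{2-\delta}$-Lipschitz in $\xi$. With probability $1-o(1)$, then,

$$\sum_i|e_i^0-e_i^1|\le N^3d^{2-\delta}=o(\theta d^2).$$

So $E_0(\tilde S_Z)$ is the same for all $Z$, up to $o(\theta d^2)$. The best objective value with phases $Z$ satisfies

$$E_0(\tilde S_Z)+\Pi(S_Z)\ \le\ (E_0+\Pi)(S_Z)\ \le\ E_0(\tilde S_Z)+\Pi(\tilde S_Z).$$

Subtract a common constant and divide by $\theta d^2$. By (15), this value becomes $\kappa\,\mathrm{cut}_{\mathcal G}(Z)+o(1)$ when $|Z|=N/2$, and at least $N^2/2$ otherwise. A bisection cuts at most $N^2/4$ edges, and $\kappa\ge1/4$. The lemma follows. □

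Lemmas 8 and 11 complete the reduction.

**Theorem 3.** *For every $0\le s<1$ there is $\sigma_0>0$ such that the following holds for all $0<\sigma\le\sigma_0$ and $\eta>0$. Suppose that a randomized polynomial time algorithm, on every one-bin instance of Problem (1) perturbed as in (3), comes within $n^{2/3-\eta}$ of the optimum with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Given $\mathcal G$, build the instance above, taking $d$ to be a polynomial in $N$ large enough that $n^{2/3-\eta}+1\le\theta d^2/8$. Sample (10) rounded to multiples of $1/n$. This can be done in polynomial time up to $o(1)$ error in total variation.

By Lemma 8, averaging over $a$, the algorithm succeeds on this input with probability at least $2/3-o(1)$. Rounding the costs changes every objective value by at most $1/2$. By Lemma 11, the phases of the output form a minimum bisection of $\mathcal G$ with probability at least $2/3-o(1)$. □

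Thus, for a fixed number of bins and a fixed small amplitude, Problem (1) is solvable in polynomial time with high probability when $s>1$, and is intractable when $s<1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constants on both sides deteriorate as $s\to1$, and we do not settle the case $s=1$.
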